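\documentclass[aps,pre,onecolumn,amssymb,amsmath,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\T}{\mathcal{T}}
\newcommand{\kk}{\kappa}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MK}{\mathcal{M}_K}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dv}{\mathrm{div}\,}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\begin{document}

\title{The exact range of joint Gaussianity of the Wigner-Smith time-delay matrix moments\\ for ideally coupled chaotic cavities}
\author{Claude}
\date{Autonomous unpublished manuscript}

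\begin{abstract}
In the random matrix model of a chaotic cavity with $n$ ideally coupled channels and a fixed Dyson index $\beta>0$, we study the moments $\Tr Q^{\kk}$ of the Wigner-Smith matrix for $\kk$ in an arbitrary finite set of positive integers, which may depend on $n$. Let $S$ be the sum of these integers. We prove that, for all large $n$, the total variation distance between the joint law of the moments and the family of Gaussian laws is of exact order $\min(1,S^{3/2}/n)$. An explicit Gaussian law attains this order. The moments are therefore jointly asymptotically Gaussian in total variation if and only if $S=o(n^{2/3})$. For the first $m$ moments this means $m=o(n^{1/3})$. If $n\to\infty$ and $S/n^{2/3}\to\infty$, the distance tends to one.
\end{abstract}

\maketitle

\textit{Introduction - } A wave that enters a cavity with chaotic classical dynamics stays inside for a time that fluctuates from sample to sample. These fluctuations are described by the Wigner-Smith matrix $Q=-\im\,\mathcal S^\dagger\partial_E\mathcal S$, built from the $n\times n$ scattering matrix $\mathcal S(E)$. Its eigenvalues $\tau_1,\dots,\tau_n$ are the proper time-delays, which we measure in units of the Heisenberg time. For ideal contacts, random matrix theory assigns to the rates $\lambda_i=1/(n\tau_i)>0$ the density~\cite{BFB}
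\be
\mathcal P_\beta(\lambda_1,\dots,\lambda_n)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\beta n/2}e^{-\beta n\lambda_i/2}.
\label{eq:jpdf}
\ee
The physical symmetry classes have $\beta=1,2,4$, and we allow any fixed $\beta>0$. The observables of interest are the moments $\T_\kk=n^\kk\Tr Q^\kk=\sum_i\lambda_i^{-\kk}$. The first two control the density of states and the charge relaxation resistance, and the first $n$ determine all the proper time-delays. See~\cite{FS} for a recent review.

Cunden~\cite{Cunden} found that every \emph{fixed} finite family of moments is jointly Gaussian as $n\to\infty$, and computed the averages and covariances at leading order. Later work gave the leading order of all joint cumulants~\cite{CMSV} and, for $\beta=2$, their full expansion in $1/n$~\cite{CDO}. Large deviations of $\T_1$ and of $(\T_1,\T_2)$ were analysed by the Coulomb gas method in~\cite{TM,GT}. In these asymptotic results the number and the orders of the moments are fixed.

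Related results exist for other ensembles. For one-cut $\beta$-ensembles with a smooth potential on the whole line, the central limit theorem of Johansson~\cite{Joh} has been made quantitative. Lambert, Ledoux and Webb~\cite[Proposition~1.6]{LLW} treat $m$ special linear statistics in Wasserstein distance, with error $m^\gamma n^{-1+o(1)}$ for some $\gamma>8$. Angst, Herry, Malicet and Poly~\cite{AHMP} obtain the rate $1/n$ for smooth statistics, in total variation for one statistic and in Wasserstein distance for several. For Wigner matrices, the trace of one power of order $o(n^{2/3})$ is asymptotically Gaussian~\cite{SS}. For Gaussian $\beta$-ensembles, powers of order $n^{2/3}$ lead to the stochastic Airy semigroup~\cite{GS}. For Haar unitary matrices, which have no spectral edge, the first $n^\gamma$ traces are jointly Gaussian in total variation when $\gamma<1/2$~\cite{JL}.

Our purpose is to decide exactly which families of moments of $Q$ are jointly Gaussian, and with what accuracy, when their number and their orders may both grow with $n$. The answer depends on one number, the sum of the orders. This number enters through approximation theory. A linear combination of moments is the linear statistic of a M\"untz polynomial, and Newman's inequality~\cite{Newman,BE} bounds the derivative of such a polynomial by the sum of its exponents. We prove an analytic version of that inequality in the norm defined by the covariances, and combine it with loop equations.

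\medskip
\textit{Results - } Put $x_i=1/\lambda_i$, so that $\T_\kk=\sum_ix_i^\kk$. The limiting density of the $x_i$ is
\[
\nu(\de x)=\frac{\sqrt{(b-x)(x-a)}}{2\pi x^2}\,\de x\quad\text{on }[a,b],\qquad a=3-\sqrt8,\quad b=3+\sqrt8 .
\]
Expand a function on $[a,b]$ as $f(3+\sqrt8\cos\theta)=\sum_{j\ge0}f_j\cos j\theta$, and set
\be
(f,g)=\frac12\sum_{j\ge1}jf_jg_j,\qquad \|f\|^2=(f,f),\qquad
\mu(f)=\frac12\sum_{j\ge1}f_{2j}=\frac{f(a)+f(b)}4-\frac{f_0}2 .
\label{eq:forms}
\ee
The large Schr\"oder numbers $r_\kk=\int x^\kk\de\nu$ and the numbers $\mathcal C_{\kk,\ell}=(x^\kk,x^\ell)$ are the coefficients found in~\cite{Cunden}. The covariance is written here in the Chebyshev form of~\cite{Joh}. The numbers $\mu(x^\kk)=0,2,18,\dots$ ($\kk\ge1$) give the familiar correction of order one to the averages, which is needed when $\beta\neq2$.

Let $K$ be a nonempty finite set of positive integers, and put
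\[
\T_K=(\T_\kk)_{\kk\in K},\qquad S=S(K)=\sum_{\kk\in K}\kk .
\]
Let $\mathcal G_K$ be the Gaussian vector with means $nr_\kk+(2/\beta-1)\mu(x^\kk)$ and covariances $\mathcal C_{\kk,\ell}/\beta$. We write $\dtv(U,V)=\sup_B|\Pp(U\in B)-\Pp(V\in B)|$, the supremum being over Borel sets. Let $D_n(K)$ be the infimum of $\dtv(\T_K,\mathcal G)$ over \emph{all} Gaussian vectors $\mathcal G$ in $\R^K$, degenerate ones included.

\begin{theorem}
Fix $\beta>0$ and let the $\lambda_i$ have the density \eqref{eq:jpdf}.

(i) There are $c,C,n_0>0$, depending only on $\beta$, such that for all $n\ge n_0$ and all $K$,
\be
c\,\min\Bigl(1,\frac{S^{3/2}}n\Bigr)\le D_n(K)\le\dtv(\T_K,\mathcal G_K)\le C\min\Bigl(1,\frac{S^{3/2}}n\Bigr).
\label{eq:main}
\ee

(ii) If $S(K_n)/n^{2/3}\to\infty$ as $n\to\infty$, then $D_n(K_n)\to1$.
\end{theorem}

Thus $\T_{K_n}$ is asymptotically Gaussian in total variation if and only if $S(K_n)=o(n^{2/3})$. No other choice of means and covariances extends this range or improves the order of the error. For fixed $K$ we recover the Gaussian limit of~\cite{Cunden}, now in total variation and with the exact rate $1/n$. Table~\ref{tab} lists other cases. For example, any bounded number of the first $\lfloor\sqrt n\rfloor$ moments are jointly Gaussian in the limit, while the whole family is asymptotically singular with respect to every Gaussian law.

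\begin{table}[h]
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
$K$ & order of $S^{3/2}/n$ & $D_n(K)\to0$ if and only if\\ \hline
$\{\kk\}$ & $\kk^{3/2}/n$ & $\kk=o(n^{2/3})$\\
$\{1,2,\dots,m\}$ & $m^3/n$ & $m=o(n^{1/3})$\\
$\{\kk+1,\dots,\kk+m\}$, $m\le\kk$ & $(m\kk)^{3/2}/n$ & $m\kk=o(n^{2/3})$\\
$\{1,4,9,\dots,m^2\}$ & $m^{9/2}/n$ & $m=o(n^{2/9})$\\ \hline
\end{tabular}
\caption{Some special cases of the theorem.}
\label{tab}
\end{table}

\medskip
\textit{Derivation - } Step 1 is deterministic. Steps 2 and 3 give estimates for the Coulomb gas. Step 4 proves the upper bound in \eqref{eq:main}, Steps 5 and 6 the lower bound, and Step 7 part (ii).

We write $A\lesssim B$ for $A\le CB$, where $C$ depends only on $\beta$, and on $p$ if an $L^p$ norm appears. The symbol $\asymp$ means $\lesssim$ in both directions. Put $\alpha=2/\beta-1$ and
\[
X(f)=\sum_if(x_i)-n\int f\,\de\nu .
\]
Let $\MK$ be the real span of $\{x^\kk:\kk\in K\}$. It contains no nonzero constant, so $(\cdot,\cdot)$ is a scalar product on it. Outside $[a,b]$ we use the coordinate
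\[
z=3+\sqrt2\,(\zeta+\zeta^{-1}),\quad|\zeta|>1,\qquad s(z)=\sqrt2\,(\zeta-\zeta^{-1}),
\]
for which $s^2=(z-a)(z-b)$ and $\de z=s\,\de\zeta/\zeta$. We set $d(z)=\mathrm{dist}(z,[a,b])$. Every $\oint$ is counterclockwise and includes the factor $1/(2\pi\im)$. By the \emph{association inequality} we mean Chebyshev's inequality $\E[UV]\ge\E U\,\E V$, valid for nondecreasing functions $U,V$ of one random variable.

\medskip
\textit{Step 1: M\"untz polynomials.} For $M>0$ let $\|f\|_M^2=\frac12\sum_jjf_j^2e^{6j/M}$. The first lemma says that elements of $\MK$ behave like polynomials of degree $\sqrt S$, although their degree can be as large as $S$.

\begin{lemma}\label{lem:muntz}
There is an absolute constant $A\ge10$ such that $\|f\|_{A\sqrt S}\lesssim\|f\|$ for all $K$ and all $f\in\MK$.
\end{lemma}

\begin{proof}
Let $m=|K|$ and $\sigma=\sqrt S$, so that $m^2\le2S$. Let $g(t)=\sum_\kk c_\kk e^{-\kk t}$ be the value of $xf'(x)$ at $x=be^{-t}$, and let
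\[
h(\theta)=\frac{\de}{\de\theta}f(3+\sqrt8\cos\theta)=-\sum_jjf_j\sin j\theta,\qquad N^2=\int_0^1g^2\,\de t,\qquad H^2=\int_0^\pi h^2\,\de\theta .
\]

We begin with an inequality of Tur\'an type~\cite{Turan}. Take $t\ge1$ and $t_0\in[0,1/2]$, and put $\gamma=2m(t-t_0)\in[m,2mt]$. Let $\sum_{l<m}p_ly^l$ interpolate $y^\gamma$ at the $m$ nodes $e^{-\kk/2m}\in(0,1)$. A divided difference of order $j<m$ is at most $\gamma^j/j!$ in modulus. Newton's formula therefore gives
\[
\sum_l|p_l|\le\sum_{j<m}\frac{(2\gamma)^j}{j!}\le(4et)^m\le e^{3mt}.
\]
By construction $g(t)=\sum_lp_l\,g(t_0+l/2m)$. Averaging over $t_0$ yields $|g(t)|\le2e^{3mt}N$. Hence $\tilde g(t)=e^{-4mt}g(t)$ has norm $\lesssim N$ in $L^2(0,\infty)$. Its exponents $\kk'=\kk+4m$ have sum $S'\in[S,9S]$.

Next we continue $g$ to complex $t$. Consider the Laplace transform $\hat g(p)=\sum_\kk c_\kk/(p+\kk')$ of $\tilde g$, and $B(p)=\prod_\kk(p+\kk')/(p-\kk')$. The function $\hat g$ has no poles in $\Re p\ge0$, and $\hat gB$ has none in $\Re p\le0$. Both vanish at infinity, and they have the same modulus on the imaginary axis. By the formulas of Cauchy and Plancherel, each is $\lesssim N|\Re p|^{-1/2}$ in its half-plane.

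On the curve $\mathrm{dist}(p,[-S',0])=R$, with $0<R\le S'$, we have
\[
|1/B|\le\prod_\kk(1+2\kk'/R)\le e^{2S'/R},\qquad \int|\Re p|^{-1/2}|\de p|\lesssim\sigma .
\]
If $\Re t\ge-1/S$, then also $|e^{pt}|\lesssim e^{R|t|}$ on this curve. Insert these bounds in $\tilde g(t)=\oint\hat g(p)e^{pt}\de p$, with $R=\min(S',\sqrt{S'/|t|})$. Since $m|t|\lesssim\sigma\sqrt{|t|}$ for bounded $t$, we get
\be
|g(t)|\lesssim\sigma Ne^{C\sigma\sqrt{|t|}}\qquad(\Re t\ge-1/S,\ |t|\le10).
\label{eq:growth}
\ee

By \eqref{eq:growth}, the interval $[0,c/S]$ contributes at most half of $N^2$ if $c$ is a small absolute constant. For $c/S\le t\le1$, the substitution $be^{-t}=3+\sqrt8\cos\theta$ has $\sin\theta\asymp\sqrt t\gtrsim1/\sigma$ and $g^2\,\de t\asymp h^2\,\de\theta/\sin\theta$. Therefore $N^2\lesssim\sigma H^2$.

Now consider the path $\theta=y+\im c_*(\sigma^{-1}+|y|)$, $|y|\le\pi$, where $c_*\le1/2$ is a small absolute constant. On it, $z=3+\sqrt8\cos\theta$ satisfies $\Re z\ge a/2$ and $|z|\le be^{1/S}$. Indeed, for $|y|\le\pi/2$ we have $|\cos\theta|^2=1-\sin^2y+\sinh^2(\Im\theta)\le1+1/S$. For the other $y$ we have $\Re z\le3$ and $|\Im z|\le1$. Thus \eqref{eq:growth} applies to $t=\log(b/z)$, and $|t|\lesssim|\theta|^2$. It follows that
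\[
|h(\theta)|\lesssim|\theta|\,\sigma^{3/2}He^{C\sigma|\theta|}\lesssim\sigma^{1/2}He^{C_1\sigma|y|}
\]
for an absolute constant $C_1$. Since $h$ is entire and periodic, the integral $\int_{-\pi}^\pi he^{\im j\theta}\de\theta=-\im\pi jf_j$ may be taken along this path. This gives
\[
j|f_j|\lesssim\sigma^{-1/2}He^{-c_*j/\sigma}\qquad\text{for }j\ge(C_1+1)\sigma/c_* .
\]
For smaller $j$ the factor $e^{c_*j/\sigma}$ is bounded. Hence $\sum_jj^2f_j^2e^{c_*j/\sigma}\lesssim H^2\asymp\sum_jj^2f_j^2$.

Finally, give $j$ a probability proportional to $jf_j^2$. The association inequality shows that $\E[j]\,\E[e^{c_*j/\sigma}]\le\E[je^{c_*j/\sigma}]\lesssim\E[j]$. This is the claim, with $A=6/c_*$.
\end{proof}

\textit{Step 2: the loop equation and the edges.} The $x_i$ have density
\[
P\propto\prod_{i<j}|x_i-x_j|^\beta\prod_ix_i^{\beta-2-3\beta n/2}e^{-\beta n/(2x_i)} .
\]
For a vector field $V=\sum_iV_i\partial_i$, put $\dv V=P^{-1}\sum_i\partial_i(V_iP)$. Since $\beta>0$, the gradient of $P$ is locally integrable. Thus $\E[V\Phi]=-\E[\Phi\,\dv V]$ for smooth $V$ and Lipschitz $\Phi$ with compact support in $(0,\infty)^n$. A cutoff in the variables $\log x_i$ removes the support condition when $V_i/x_i$, $\dv V$, $\Phi$ and $V\Phi$ are bounded.

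Let $W(z)=\sum_i(z-x_i)^{-1}$ and $V_z=\frac2\beta\sum_i\frac{x_i^2}{z-x_i}\partial_i$. Using $x^2/(z-x)=z^2/(z-x)-z-x$ and symmetrizing the sum over pairs, one finds
\be
\dv V_z=R(z)+\alpha\sum_i\frac{x_i^2}{(z-x_i)^2},\qquad R=z^2W^2+n(1-3z)W+2n^2 .
\label{eq:loop}
\ee
As a polynomial in $W$, $R$ has the roots $nw$ and $n\tilde w$, where
\[
w=\frac{3z-1-s}{2z^2}=\int\frac{\nu(\de x)}{z-x},\qquad\tilde w=\frac{3z-1+s}{2z^2}=\frac2{z^2w}.
\]
With $G=W-nw$ and $\tilde G=W-n\tilde w$, we have $R=z^2G\tilde G=z^2G^2-nsG$.

The next lemma and its method are those of the optimal local law of Bourgade, Mody and Pain~\cite{BMP}. We give the proof because our potential is singular at the origin.

\begin{lemma}\label{lem:local}
If $a/2\le\Re z\le7$ and $0<|\Im z|\le1$, then $\|G(z)\|_{L^p}\lesssim d(z)/|\Im z|^2$ for every $p<\infty$.
\end{lemma}

\begin{proof}
By symmetry assume $\eta=\Im z>0$. Put $\Lambda=\min(|G|,|\tilde G|)$ and $L=\Lambda+n|s|$. Then $|R|\asymp\Lambda L$ and $|\partial R/\partial W|\lesssim L$. Since $\eta\le|s|$, both $|\Im w|$ and $|\Im\tilde w|$ are $\lesssim|s|$. Hence $|\Im W|\lesssim L$, and
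\[
\sum_i\frac{x_i^2}{|z-x_i|^2}\lesssim n+\frac{|\Im W|}\eta\lesssim\frac L\eta,\qquad|V_zR|+|V_z\bar R|\lesssim\frac{L^2}{\eta^2}.
\]
For an integer $q\ge1$, integration by parts with $\Phi=R^{q-1}\bar R^q$ gives
\[
\E|R|^{2q}\le C_q\,\E\bigl[|R|^{2q-1}L/\eta+|R|^{2q-2}L^2/\eta^2\bigr].
\]
All these variables are bounded for fixed $n$ and $z$. Young's inequality therefore yields $\E(\Lambda L)^{2q}\le C_q'\eta^{-2q}\,\E L^{2q}$. By the association inequality, $\|\Lambda\|_{L^{2q}}\lesssim1/\eta$.

It remains to compare $|G|$ with $\Lambda$. We have $\Im(zW)=\sum_i\Im\frac{x_i}{z-x_i}\le0$. On the other hand,
\[
\Im(z\tilde w)=\frac{2\eta}{|zw|^2}\int\frac{x\,\nu(\de x)}{|z-x|^2}\gtrsim\frac{\eta|s|}{d(z)},
\]
because the points within distance $2d(z)$ of $z$ have $\nu$-mass $\gtrsim d(z)|s|$. Thus $n|s|\lesssim|\tilde G|\,d(z)/\eta$. Since $G=\tilde G+ns/z^2$, we obtain $|G|\lesssim\Lambda\,d(z)/\eta$.
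\end{proof}

\begin{lemma}\label{lem:edge}
For $n\ge n_0$ and $0<\delta\le1$, $\ \Pp(|x_{\max}-b|+|x_{\min}-a|\ge\delta)\lesssim e^{-cn^{2/3}\delta}$.
\end{lemma}

\begin{proof}
First, for fixed $\delta_0>0$, all $x_i$ lie within $\delta_0$ of $[a,b]$ with probability tending to one. We recall the standard argument~\cite{Silv}. By~\cite{DE}, the $\beta n\lambda_i$ are the squared singular values of a bidiagonal matrix with independent entries $\chi_{\beta(2n-i)+2}$ on the diagonal and $\chi_{\beta(n-i)}$ next to it. After division by $\sqrt{\beta n}$, these entries are uniformly close in probability to $\sqrt{2-t}$ and $\sqrt{1-t}$, where $t=i/n$. Gershgorin's theorem gives the claim, since $(\sqrt{2-t}\pm\sqrt{1-t})^2\in[a,b]$ and $ab=1$.

Now let $\delta\le\delta_0=0.01$. Choose an edge and one side of it. Let $\psi\ge0$ be a rescaled smooth bump on that side, equal to $1$ at distances in $[\delta,2\delta]$ from the edge and supported at distances in $[\delta/2,3\delta]$. Let $\Psi(y+\im\eta)$ be $\sum_{j\le4}\psi^{(j)}(y)(\im\eta)^j/j!$ times a smooth function of $\eta/\delta$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. The Cauchy-Pompeiu formula gives
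\[
X(\psi)=-\frac1\pi\int\bar\partial\Psi(z)\,G(z)\,\de^2z,\qquad|\bar\partial\Psi|\lesssim\eta^4\delta^{-5}.
\]
By Lemma~\ref{lem:local}, $\|X(\psi)\|_{L^2}\lesssim1$. If the bump lies inside $[a,b]$, then $n\int\psi\,\de\nu\gtrsim n\delta^{3/2}$. Its support is therefore free of particles with probability $\lesssim(n\delta^{3/2})^{-2}$.

If the bump lies outside $[a,b]$, we use $\E\,\dv V_z=0$ in the form
\[
\E G=\frac\alpha s\int\frac{x^2\,\nu(\de x)}{(z-x)^2}+\frac{z^2\,\E G^2-\alpha\,\E(z^2G)'}{ns}.
\]
The first term is analytic near the support of $\Psi$, so it contributes nothing to $\E X(\psi)$. The second is $\lesssim\delta^{3/2}/(n\eta^4)$ there, by Lemma~\ref{lem:local} and Cauchy's estimate. Hence $\E\sum_i\psi(x_i)\lesssim(n\delta^{3/2})^{-1}$.

Sum this bound over dyadic $\delta$ between a large multiple of $n^{-2/3}$ and $\delta_0$, and combine it with the two preceding paragraphs. We find a constant $A_0$ such that, for $n\ge n_0$, each of the variables $\xi=n^{2/3}(\lambda_{\min}-a)$ and $\xi=n^{2/3}(\lambda_{\max}-b)$ satisfies $\Pp(|\xi|\le A_0)\ge3/4$.

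The density \eqref{eq:jpdf} is log-concave on the convex set $\lambda_1<\dots<\lambda_n$ (see~\cite{BK} for this observation and its uses). Marginals of log-concave densities are log-concave~\cite{Prekopa}, so $\xi$ has a log-concave law. Borell's lemma~\cite{Borell} then gives $\Pp(|\xi|>tA_0)\le3^{-t/2}$ for $t\ge1$. The lemma follows on passing to $x=1/\lambda$.
\end{proof}

\textit{Step 3: integration by parts on the scale $M$.} In this step $n\ge n_0$, $M\ge10$ and
\[
\eps=M^3/n\le1 .
\]
Contour integrals in $z$ are taken over the ellipse $\mathcal E$ given by $\zeta=e^{1/M+\im\theta}$. Put $u(z)=1+M|s(z)|$. On $\mathcal E$ we have
\[
u\asymp M|s|\asymp1+M|\sin\theta|,\qquad|\de z|\asymp(u/M)\,\de\theta,\qquad d(z)\asymp u/M^2,\qquad d(z)\ge\sqrt2/M^2 .
\]
Let $\mathcal A$ be the event that all $x_i$ lie in $I=[a-M^{-2},b+M^{-2}]$, an interval enclosed by $\mathcal E$. We claim that
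\be
\hat G(\theta)=\mathbf 1_{\mathcal A}\,\frac{u(z)}{M^2}\,G(z)\qquad\text{satisfies}\qquad\|\hat G(\theta)\|_{L^p}\lesssim1\quad(z\in\mathcal E).
\label{eq:Ghat}
\ee
If $|\Im z|\ge d(z)/100$, this is Lemma~\ref{lem:local}. Otherwise the disc with centre $y=\Re z$ and radius $\varrho=d(z)/10$ avoids $I$. On $\mathcal A$, apply Cauchy's formula in this disc to $G(z')\,((z'-y)^2-\varrho^2)^2$. On the boundary the second factor has modulus $4\varrho^2|\Im z'|^2$, so the product has $L^p$ norm $\lesssim\varrho^3$. At $z'=z$ the second factor is $\asymp\varrho^4$. This proves \eqref{eq:Ghat}.

Since $\int Mu^{-3/2}\de\theta\lesssim1$, the variable
\[
Z=1+\int_{-\pi}^\pi|\hat G|^2\,Mu^{-3/2}\,\de\theta
\]
satisfies $\|Z\|_{L^p}\lesssim1$. Let $h$ be analytic on and inside $\mathcal E$, with values in any finite-dimensional normed space. On $\mathcal A$ we have $X(h)=\oint hG\,\de z$, and hence
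\be
|X(h)|\lesssim Z\,\sup_{\mathcal E}u^{3/2}|h| .
\label{eq:Xh}
\ee

Let $f$ be a real Chebyshev series with $\|f\|_M\lesssim1$. Define $\varphi_f$ and $\psi_f$ by
\be
\varphi_f(3+\sqrt8\cos\vartheta)=\sum_{j\ge1}f_j\frac{\sin j\vartheta}{\sqrt8\sin\vartheta},\qquad\psi_f(x)=x^2\varphi_f(x).
\label{eq:phi}
\ee
The derivative $f'$ is given by the same series with $jf_j$ in place of $f_j$. For $|\Im\vartheta|\le2/M$ we have $|\sin j\vartheta/\sin\vartheta|\lesssim e^{2j/M}\min(j,1/|s|)$. By the Cauchy-Schwarz inequality, $|f'|\lesssim M^2/u$ and $|\varphi_f|\lesssim M\sqrt{\log(1+u)}/u$ in that region. The region contains a disc of radius $cu/M^2$ about each point on or inside $\mathcal E$, and $u$ varies by a bounded factor on such a disc. Each derivative therefore costs a factor $M^2/u$. On and inside $\mathcal E$ we obtain
\be
|\psi_f|\lesssim Mu^{-3/4},\qquad|\varphi_f'|+|\psi_f'|\lesssim M^3u^{-7/4},\qquad|f'|\lesssim M^2u^{-1},\qquad|f''|\lesssim M^4u^{-2}.
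\label{eq:point}
\ee

Following the usual loop equation method~\cite{Joh,LLW,AHMP}, we associate with $f$ a vector field and a centred statistic:
\[
v_f=\frac2{\beta n}\sum_i\psi_f(x_i)\,\partial_i,\qquad F_f=X(f)-\alpha\mu(f).
\]
On $\mathcal A$ we have $v_f=n^{-1}\oint\varphi_fV_z\,\de z$. From \eqref{eq:phi}, $s\varphi_f=f-f_0-\sum_{j\ge1}f_j\zeta^{-j}$. Since $G=O(z^{-2})$ at infinity, it follows that $\oint s\varphi_fG\,\de z=X(f)$. The substitution $x=3+\sqrt8\cos\theta$ also gives
\[
2\int\psi_fg'\,\de\nu=(f,g),\qquad\int x^2\varphi_f'\,\de\nu=\frac1{2\pi}\sum_jf_j\int_0^\pi\frac{\sin j\theta\cos\theta}{\sin\theta}\,\de\theta=\mu(f),
\]
after an integration by parts in the second formula. Hence \eqref{eq:loop} yields, on $\mathcal A$,
\begin{align}
-\dv v_f&=F_f-\Rem_f,&\Rem_f&=\frac1n\oint\psi_fG^2\,\de z+\frac\alpha nX(x^2\varphi_f'),\label{eq:div}\\
v_fF_g&=\frac{(f,g)}\beta+\Delta_{f,g},&\Delta_{f,g}&=\frac2{\beta n}X(\psi_fg').\label{eq:Delta}
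\end{align}
For every Lipschitz $\Phi$ supported in $I^n$ we thus have
\be
\E[\Phi\,(F_f-\Rem_f)]=\E[v_f\Phi].
\label{eq:ibp}
\ee

Let $\chi_0$ be smooth, with values in $[0,1]$ and support in $I$, equal to $1$ within distance $M^{-2}/2$ of $[a,b]$, and with $|\chi_0'|\lesssim M^2$. Put $\chi=\chi_0(x_{\min})\chi_0(x_{\max})$. Let $\mathcal B$ be the event that some $x_i$ is at distance at least $M^{-2}/2$ from $[a,b]$. Suppose also that $\|g\|_M\lesssim1$. Lemma~\ref{lem:edge}, the definition of $Z$, \eqref{eq:Xh} and \eqref{eq:point} give
\be
\Pp(\mathcal B)\lesssim e^{-c\eps^{-2/3}}\lesssim\eps^2,\qquad|v_f\chi|\lesssim\eps\mathbf 1_{\mathcal B},\qquad|\Rem_f|+|\Delta_{f,g}|\lesssim\eps Z\ \text{ on }\mathcal A .
\label{eq:small}
\ee

We record two consequences. Taking $\Phi=\chi^2F_f$ in \eqref{eq:ibp} gives $\|\chi F_f\|_{L^2}^2\lesssim1+\eps\|\chi F_f\|_{L^2}$, so that
\be
\|\chi F_f\|_{L^2}\lesssim1 .
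\label{eq:L2}
\ee
Taking $\Phi=\chi e^{\im tF_f}$ shows that $\phi(t)=\E[\chi e^{\im tF_f}]$ satisfies
\be
\phi'(t)=-t\,\frac{\|f\|^2}\beta\,\phi(t)+\E\bigl[\chi e^{\im tF_f}(\im\Rem_f-t\Delta_{f,f})\bigr]+O(\eps^2),\qquad\phi(0)=1+O(\eps^2).
\label{eq:ode}
\ee
In particular, for bounded $t$,
\be
\phi(t)=e^{-t^2\|f\|^2/2\beta}+O(\eps).
\label{eq:cf}
\ee

\medskip
\textit{Step 4: the upper bound.} Take $M=A\sqrt S$, so that $\eps=A^3S^{3/2}/n$. We may assume $\eps\le1$. Choose a basis $f^1,\dots,f^m$ of $\MK$ with $(f^i,f^j)=\beta\delta_{ij}$. In this step $f,\psi,v,F,\Rem$ denote the vectors with components $f^i,\psi_{f^i},v_{f^i},F_{f^i},\Rem_{f^i}$. The vector $F$ is the image of $\T_K$ under an invertible affine map that sends the law of $\mathcal G_K$ to the standard Gaussian law $\gamma_m$.

By Lemma~\ref{lem:muntz}, Step 3 applies uniformly to $e\cdot f$ for all unit vectors $e\in\R^m$. Taking the supremum over $e$ shows that \eqref{eq:point}, and the bounds on $v\chi$ and $\Rem$ in \eqref{eq:small}, hold for the Euclidean norms of these vectors. The constants do not depend on $m$.

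As in Malliavin calculus, we shall invert the matrix $\Gamma_{ij}=v_iF_j=\delta_{ij}+\Delta_{ij}$. Its derivatives form the tensor
\[
(v_k\Gamma_{ij})_{k,i,j}=\frac4{\beta^2n^2}\sum_l\bigl(\psi\otimes\psi'\otimes f'+\psi\otimes\psi\otimes f''\bigr)(x_l).
\]
We measure tensors in the projective norm $|\cdot|_\pi$, the largest norm for which the norm of an elementary tensor is the product of the Euclidean norms of its factors. It dominates the Hilbert-Schmidt norm. Contracting two indices with a matrix increases it by at most the operator norm of that matrix.

The function summed above has norm $\lesssim M^6u^{-7/2}$, and
\[
\int u^{-7/2}\de\nu\lesssim\int_0^\infty\theta^2(1+M\theta)^{-7/2}\de\theta\lesssim M^{-3}.
\]
Together with \eqref{eq:Xh}, this gives, on $\mathcal A$,
\be
|\Delta|_\pi\lesssim\eps Z,\qquad|v\Gamma|_\pi\lesssim n^{-2}(nM^3+M^6Z)\lesssim\eps Z .
\label{eq:tensor}
\ee

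We also need to bound $\Delta F$ without using $|F|$, which is of order $\sqrt m$. On $\mathcal A$,
\[
\Delta F=\frac2{\beta n}\oint\psi(z)\,\bigl(f'(z)\cdot F\bigr)\,G(z)\,\de z .
\]
The vector $f'(z)$ is deterministic, so \eqref{eq:L2} gives $\|\chi\,f'(z)\cdot F\|_{L^2}\lesssim|f'(z)|$. By \eqref{eq:Ghat} and \eqref{eq:point},
\be
\E[\chi|\Delta F|]\lesssim\eps\int Mu^{-7/4}\,\de\theta\lesssim\eps .
\label{eq:DF}
\ee

Let $\tilde\chi=\chi\,\chi_1(\sum_{ij}\Delta_{ij}^2)$, where $\chi_1$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1/16]$ and to $0$ on $[1/4,\infty)$. On the support of $\tilde\chi$, the matrix $\Gamma^{-1}$ has operator norm at most $2$. By \eqref{eq:small} and \eqref{eq:tensor},
\[
\E(1-\tilde\chi)\lesssim\eps,\qquad|v\tilde\chi|\lesssim\eps Z .
\]
Since $v_j\Gamma^{-1}=-\Gamma^{-1}(v_j\Gamma)\Gamma^{-1}$, the vector $\omega_i=\sum_jv_j(\tilde\chi\,(\Gamma^{-1})_{ij})$ satisfies $|\omega|\lesssim\eps Z$.

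Let $U:\R^m\to\R^m$ be smooth and bounded. Apply \eqref{eq:ibp} to $v_j$ and $\Phi=\tilde\chi\,(\Gamma^{-1})_{ij}U_i(F)$, and sum over $i$ and $j$. Using $\Gamma^{-1}F=F-\Gamma^{-1}\Delta F$, we get
\be
\bigl|\E\bigl[\tilde\chi\,\bigl(\nabla\!\cdot U(F)-F\cdot U(F)\bigr)\bigr]\bigr|
=\bigl|\E\bigl[U(F)\cdot\bigl(\tilde\chi\,\Gamma^{-1}(\Delta F+\Rem)+\omega\bigr)\bigr]\bigr|\lesssim\eps\sup|U| .
\label{eq:stein}
\ee

Now let $h:\R^m\to[0,1]$ be smooth with compact support, and let $P_t$ be the Ornstein-Uhlenbeck semigroup. Mehler's formula gives $|\nabla P_th|\le e^{-t}(1-e^{-2t})^{-1/2}$ in every dimension. The field $U=-\int_0^\infty\nabla P_th\,\de t$ therefore has $|U|\le\pi/2$. It solves Stein's equation
\[
\nabla\!\cdot U(y)-y\cdot U(y)=h(y)-\int h\,\de\gamma_m .
\]
By \eqref{eq:stein}, $|\E h(F)-\int h\,\de\gamma_m|\lesssim\eps$. The supremum over such $h$ is the total variation distance. This proves the upper bound in \eqref{eq:main}.

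\medskip
\textit{Step 5: the lower bound for small $S^{3/2}/n$.} We look for an element of $\MK$ whose linear statistic has skewness of order $\eps$. For a polynomial $f$ put
\[
\ell_b(f)=\sum_jjf_j,\qquad\ell_a(f)=\sum_j(-1)^{j-1}jf_j,\qquad q_\pm=\sum_jjf_j\zeta^{\pm j}.
\]
The Chebyshev coefficients of $x\mapsto(z-x)^{-1}$ are $2\zeta^{-j}/s$ for $j\ge1$. We therefore have
\be
f'=\frac{q_+-q_-}{2s},\qquad\Bigl(f,\frac1{z-x}\Bigr)=\frac{q_-}s,\qquad(f,h)=\oint h\,\frac{q_-}s\,\de z .
\label{eq:q}
\ee
The product $q_+q_-$ is invariant under $\zeta\mapsto1/\zeta$, so it is a polynomial in $z$. Its values at $b$ and $a$ are $\ell_b(f)^2$ and $\ell_a(f)^2$. Since $zq_-^2/s^2=O(z^{-3})$ at infinity, the residue theorem gives
\be
2(f,xf')=\oint\frac{z\,q_+q_-}{s^2}\,\de z=\frac{b\,\ell_b(f)^2-a\,\ell_a(f)^2}{b-a}.
\label{eq:lyap}
\ee
On monomials, the polarized identity expresses $(\kk+\ell)\,\mathcal C_{\kk,\ell}$ as a matrix of rank two. A formula of this type appears in~\cite[Eq.~(60)]{CMSV}.

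The operator $x\,\de/\de x$ preserves $\MK$, and its trace there is $S$. Summing \eqref{eq:lyap} over an orthonormal basis yields
\be
b\,\|\ell_b\|^2-a\,\|\ell_a\|^2=2(b-a)S,
\label{eq:trace}
\ee
where the norms are those of linear forms on $\MK$. Choose $f\in\MK$ with $\|f\|^2=\beta$ so as to maximize $\ell_b(f)$. By \eqref{eq:trace}, $b\,\ell_b(f)^2\ge a\,\ell_a(f)^2$ and $\ell_b(f)\gtrsim\sqrt S$. Consequently
\be
\Sigma:=\frac{b^2\ell_b(f)^3-a^2\ell_a(f)^3}{16\beta^2n}\ge\frac{(\sqrt b-\sqrt a)\,(\sqrt b\,\ell_b(f))^3}{16\beta^2n}\gtrsim\frac{S^{3/2}}n .
\label{eq:Sigma}
\ee

We keep $M=A\sqrt S$ and evaluate the expectation in \eqref{eq:ode} for this $f$. Here $o(\cdot)$ refers to $\eps\to0$, uniformly in $n$, $K$, $\theta$ and $|t|\le2$. Let $X^*$ be the Gaussian linear functional with mean $\alpha\mu$ and covariance $(\cdot,\cdot)/\beta$, and let $F^*=X^*(f)-\alpha\mu(f)$.

For $z\in\mathcal E$ put $e_z(x)=u(z)M^{-2}/(z-x)$, so that $\hat G=\mathbf 1_{\mathcal A}X(e_z)$. The Chebyshev coefficients of $e_z$ are $\lesssim M^{-1}e^{-j/M}$. Hence $\mu(e_z)$, $\|\Re e_z\|_{4M}$ and $\|\Im e_z\|_{4M}$ are bounded. Apply \eqref{eq:cf}, with $4M$ in place of $M$, to real linear combinations of $f$, $\Re e_z$ and $\Im e_z$. It shows that the characteristic functions of $(F_f,\hat G)$ and of $(F^*,X^*(e_z))$ differ by $O(\eps)$ on bounded sets.

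The Gaussian pairs have bounded means and covariances. Every sequence with $\eps\to0$ therefore has a subsequence along which both pairs converge in law to the same limit. By \eqref{eq:Ghat}, $|\hat G|^2$ is uniformly integrable. It follows that
\[
\E[\chi e^{\im tF_f}\hat G^{\,j}]=\E[e^{\im tF^*}X^*(e_z)^j]+o(1),\qquad j=1,2 .
\]

On $\mathcal A$, both $\Rem_f$ and $\Delta_{f,f}$ are integrals of $\hat G$ and $\hat G^2$ against deterministic kernels. By \eqref{eq:point}, these kernels have $L^1(\de\theta)$ norm $O(\eps)$. We may thus replace $X$ by $X^*$ in the expectation in \eqref{eq:ode}, at a cost $o(\eps)$. In a Gaussian expectation, the factor $e^{\im tF^*}$ produces $e^{-t^2/2}$ and shifts the mean of $X^*(h)$ by $\im t(f,h)/\beta$. Therefore
\begin{align*}
\E[\chi e^{\im tF_f}\Delta_{f,f}]&=e^{-t^2/2}(d_0+\im td_1)+o(\eps),\\
\E[\chi e^{\im tF_f}\Rem_f]&=e^{-t^2/2}(\rho_0+\im t\rho_1-t^2\rho_2)+o(\eps).
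\end{align*}
The five coefficients are $O(\eps)$, and they are real by symmetry under complex conjugation. By \eqref{eq:q},
\[
d_1=\frac{2(f,\psi_ff')}{\beta^2n}=\frac1{\beta^2n}\oint\psi_f\frac{(q_+-q_-)q_-}{s^2}\,\de z,\qquad
\rho_2=\frac1{\beta^2n}\oint\psi_f\frac{q_-^2}{s^2}\,\de z .
\]
We have $\psi_f(b)=b^2\ell_b(f)/\sqrt8$, $\psi_f(a)=a^2\ell_a(f)/\sqrt8$ and $\sqrt8\,(b-a)=16$. Taking residues at $a$ and $b$ gives $d_1+\rho_2=\Sigma$. Integrating \eqref{eq:ode}, we obtain
\be
|\phi(t)|=e^{-t^2/2}+O(\eps),\qquad\arg\phi(t)=\rho_0t-\frac{\Sigma t^3}3+o(\eps).
\label{eq:phase}
\ee
The characteristic function of $F_f$ differs from $\phi$ by $O(\eps^2)$, so it obeys the same formulas. Denoting it by $\phi$ as well, we find
\[
\Im\bigl[\phi(2)\,\overline{\phi(1)}^{\,2}\bigr]=-2e^{-3}\,\Sigma+o(\eps).
\]
The left side vanishes for every Gaussian law on $\R$. It changes by at most $6\delta$ when the law changes by $\delta$ in total variation. Since $F_f$ is an affine function of $\T_K$, \eqref{eq:Sigma} gives a constant $c_0>0$ such that
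\be
D_n(K)\gtrsim S^{3/2}/n\qquad\text{whenever }S\le c_0n^{2/3}.
\label{eq:lowsmall}
\ee

\medskip
\textit{Step 6: the lower bound for $S>c_0n^{2/3}$.} Let $k=\lceil c_1n^{2/3}\rceil$, where $c_1\le c_0/4$ is a small constant. We enlarge $n_0$ so that $k\le2c_1n^{2/3}$. Put $Y_\kk=(k/\kk)\log\T_\kk$ and $Y_\infty=k\log x_{\max}$. We first show that, for every bounded interval $J$,
\be
\Pp(Y_\kk\in J)\le\tfrac14+C|J|,\qquad k\le\kk\le\infty .
\label{eq:anti}
\ee

Let $f$ be the positive multiple of $x^k$ with $\|f\|^2=\beta$. We use Step 3 with $M=A\sqrt k$, so that $\eps\lesssim c_1^{3/2}$. Fix $c_1$ so small that, by \eqref{eq:small}, $\chi=1$ and $|\Delta_{f,f}|\le1/2$ with probability at least $7/8$. From now on constants may depend on $c_1$, which depends only on $\beta$.

By \eqref{eq:point}, $f(b)=bf'(b)/k\lesssim1$. Hence $|\mu(f)|\lesssim1$ and $n\int f\,\de\nu\lesssim nk^{-3/2}\lesssim1$. Together with \eqref{eq:L2}, this shows that with probability at least $3/4$,
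\be
\chi=1\qquad\text{and}\qquad v_fY_k=\frac{1+\Delta_{f,f}}{\sum_if(x_i)}\ge c .
\label{eq:push}
\ee

A classical identity for Chebyshev polynomials turns \eqref{eq:phi} into
\[
\varphi_f(x)=\frac1\pi\int_a^b\frac{f(x)-f(y)}{x-y}\,\frac{\de y}{\sqrt{(b-y)(y-a)}} .
\]
For our monomial, $\varphi_f$ therefore has positive coefficients, and $x\varphi_f(x)$ is positive and increasing on $(0,\infty)$. By the association inequality,
\[
v_fY_\kk=\frac{2k}{\beta n}\,\frac{\sum_ix_i\varphi_f(x_i)\,x_i^\kk}{\sum_ix_i^\kk}
\]
is nondecreasing in $\kk$. Thus $v_fY_\kk\ge v_fY_k>0$ almost everywhere, for $k\le\kk\le\infty$.

Apply \eqref{eq:ibp} to $\Phi=\chi H(Y_\kk)$, where $H(y)$ is the length of $J\cap(-\infty,y]$. This gives
\[
\E[\chi\,\mathbf 1_J(Y_\kk)\,v_fY_\kk]=\E\bigl[H(Y_\kk)\bigl(\chi(F_f-\Rem_f)-v_f\chi\bigr)\bigr]\lesssim|J| .
\]
With \eqref{eq:push}, this proves \eqref{eq:anti}.

Now let $S>c_0n^{2/3}\ge2k$. Marginals of Gaussian laws are Gaussian, so $D_n(K)\ge D_n(K')$ for nonempty $K'\subset K$. If all elements of $K$ are smaller than $k$, some subset has its sum in $[k,2k]$. Then \eqref{eq:lowsmall} gives $D_n(K)\gtrsim1$.

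Otherwise $K$ contains some $\kk\ge k$. Suppose that $\T_\kk$ is within $\delta<1/2$, in total variation, of a Gaussian variable with mean $y_0$ and standard deviation $\sigma_0$. Since $\T_\kk>0$, we have $y_0>0$, and $\sigma_0/y_0$ is bounded by a function of $\delta$ that tends to zero with $\delta$. Moreover $|\T_\kk/y_0-1|\le2\sigma_0/y_0$ with probability at least $0.95-\delta$. This contradicts \eqref{eq:anti} when $\delta$ is below a positive constant depending only on $\beta$. Again $D_n(K)\gtrsim1$, and part (i) is proved.

\medskip
\textit{Step 7: asymptotic singularity.} Assume that $L_n=S/n^{2/3}\to\infty$. We construct a linear combination of the moments whose size is spread over many orders of magnitude.

Let $\xi_n=n^{2/3}\log(x_{\max}/b)$. By Lemma~\ref{lem:edge}, this sequence is tight, and $\xi_n+n^{2/3}(\lambda_{\min}-a)/a\to0$ in probability. Every subsequential limit $\xi$ thus has a log-concave law. Such a law is either a point mass or has a density~\cite{Borell}, and \eqref{eq:anti} with $\kk=\infty$ excludes a point mass. It suffices to prove (ii) along subsequences on which $\xi_n$ converges in law to such an atomless $\xi$.

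We use the third derivative of Newman's exponential sum~\cite{Newman},
\[
\mathcal N(t)=\oint_{|p-1|=1}e^{pt}\,p^3\prod_{\kk\in K}\frac{p+\kk/S}{p-\kk/S}\,\de p .
\]
It is a real linear combination of the functions $e^{\kk t/S}$. On the circle, $|p|^2=2\Re p\le4$. For $0<y\le1$ this gives
\[
\Bigl|\frac{p+y}{p-y}\Bigr|^2=\frac{(1+y)|p|^2+y^2}{(1-y)|p|^2+y^2}\le\Bigl(\frac{2+y}{2-y}\Bigr)^2\le9^y .
\]
The product is therefore at most $3$ in modulus, which is Newman's bound. Since $|e^{pt}|=e^{t|p|^2/2}$, we obtain
\be
|\mathcal N(t)|\lesssim(1+|t|)^{-2}\quad(t\le0),\qquad|\mathcal N(1)|\lesssim1 .
\label{eq:newman}
\ee

At infinity the product equals $\exp\bigl(2\sum_{l\text{ odd}}l^{-1}p^{-l}\sum_\kk(\kk/S)^l\bigr)=\sum_jh_jp^{-j}$, where $h_j\ge2^j/j!$. Hence
\[
\mathcal N(t)=\sum_{j\ge0}h_{j+4}\frac{t^j}{j!}.
\]
For $t>0$ this function is positive and increasing, and $\log\mathcal N$ is convex in $\log t$. It grows faster than every power of $t$, uniformly in $K$. By convexity,
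\be
\frac{\de\log\mathcal N(t)}{\de\log t}\ge\frac{\log\mathcal N(t)-\log\mathcal N(1)}{\log t}\longrightarrow\infty\qquad(t\to\infty),
\label{eq:steep}
\ee
again uniformly in $K$.

Fix $B>0$, and put $b'=b\exp(-Bn^{-2/3})$. The variable $Y=\sum_i\mathcal N(S\log(x_i/b'))$ is a linear function of $\T_K$. Lemma~\ref{lem:local} at $z=b+\im n^{-2/3}$, together with $|\Im w|\lesssim|s|$, gives
\be
\E\sum_i(1+n^{2/3}|x_i-b|)^{-2}\le n^{-2/3}\,\E|\Im W(z)|\lesssim1 .
\label{eq:count}
\ee
By \eqref{eq:newman} and \eqref{eq:count}, the contribution to $Y$ of the $x_i\le b'$ is bounded in probability. By \eqref{eq:count} and Lemma~\ref{lem:edge}, so is the number of $x_i>b'$. These particles contribute positive terms, the largest being $\mathcal N(L_n(\xi_n+B))$. On the event $\{\xi_n+B\ge1\}$ this term is at least $\mathcal N(L_n)\to\infty$. On that event, therefore,
\[
\log|Y|-\log\mathcal N\bigl(L_n(\xi_n+B)\bigr)\quad\text{is bounded in probability.}
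\]

Let $J_n$ be any deterministic intervals of bounded length. Outside an event of arbitrarily small probability, \eqref{eq:steep} shows that the conditions $\log|Y|\in J_n$ and $\xi_n+B\ge1$ confine $\log(\xi_n+B)$ to a deterministic interval of length $o(1)$. Since $\xi$ has no atoms,
\[
\limsup_n\ \Pp\bigl(Y=0\text{ or }\log|Y|\in J_n\bigr)\le\Pp(\xi\le1-B).
\]

Under any Gaussian law on $\R^K$, the same linear function is a Gaussian variable. Given $\delta>0$, either it vanishes almost surely, or the logarithm of its modulus lies with probability at least $1-\delta$ in an interval whose length depends only on $\delta$. Taking these intervals as the $J_n$, we find
\[
\liminf_nD_n(K_n)\ge1-\delta-\Pp(\xi\le1-B).
\]
Letting $\delta\to0$ and $B\to\infty$ proves (ii). \hfill$\square$

\medskip
\textit{Comparison with known values - } The constants in the derivation can be tested against independent results. For $f=x$ we have $f_1=2\sqrt2$. For $f=x^2$ we have $f_1=12\sqrt2$ and $f_2=4$. Formula \eqref{eq:forms} then gives $\mathcal C_{1,1}=4$, $\mathcal C_{1,2}=24$ and $\mathcal C_{2,2}=160$, as in~\cite{GT,Cunden}. It also gives $\mu(x^2)=2$. This matches the exact inverse Wishart average for $\beta=1$, namely $\E\T_2=2n^3/((n+1)(n-2))=2n+2+O(1/n)$.

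In \eqref{eq:phase}, $2\Sigma$ plays the role of a third cumulant. Polarizing the cubic form in \eqref{eq:Sigma} gives $96/(\beta^2n)$ for the triple $(\T_1,\T_1,\T_1)$ and $848/(\beta^2n)$ for $(\T_1,\T_1,\T_2)$. Both values agree with the generating function in~\cite[Eq.~(49)]{CMSV}.

\medskip
\textit{Conclusions - } For ideal contacts, fixed $\beta>0$ and large $n$, the total variation distance from Gaussianity of any finite family of moments of the Wigner-Smith matrix is determined, up to constant factors, by the sum $S$ of their orders. The threshold has a simple meaning. Linear combinations of the moments resolve the top of the spectrum on the scale $1/S$, while the largest rescaled time-delays are spaced by about $n^{-2/3}$. The Gaussian description ends when individual time-delays become visible.

We have not determined the best constants in \eqref{eq:main}, nor the limiting behaviour of $D_n(K)$ when $S\asymp n^{2/3}$, where the theorem gives only a positive lower bound. Lemma~\ref{lem:muntz} and the identity \eqref{eq:trace} involve only the interval $[a,b]$. It is therefore natural to ask whether the same criterion holds for other one-cut ensembles of positive matrices with two soft edges.

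\end{document}
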